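# Attitude Stabilization of Unknown Flexible Spacecraft with Intermittent Torque: Linear Periodic Control Fails and Dynamic Scaling Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Attitude stabilization is studied for a spacecraft that receives torque intermittently and carries finitely many unknown flexible modes, all observable at the hub. With uninterrupted torque, one collocated proportional-derivative (PD) law stabilizes every such spacecraft. We prove that a periodic "off" phase, however short, denies this property to every finite-order linear controller with bounded periodic coefficients. If the controller exponentially stabilizes the rigid body, then some positively damped appendage of arbitrarily small inertia makes the loop exponentially unstable. For the gated PD law, the appendage can also have all its frequencies above any prescribed bound.

We then show that a dynamic scaling factor restores the property. A single saturated nonlinear law, which knows neither the spacecraft nor the schedule, stabilizes every such spacecraft from every initial state under every nonnegative persistently exciting schedule. In the absence of noise and disturbances the convergence is exponential, with constants that depend on the spacecraft, the excitation parameters and a bound on the initial energy.

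## Introduction

This paper concerns the attitude stabilization of a spacecraft whose thrusters deliver torque during only part of the time. Such gaps are imposed, for example, to keep commands away from the poorly modeled rise and fall phases of a gas thruster. Srikant and Akella [1][2] treated the rigid spacecraft with a known schedule by means of a persistence filter and obtained exponential convergence. Arjun Ram and Akella [3] lowered the torque peaks of that design with a dynamic scaling factor, and gave up the exponential guarantee in exchange.

That work raises two questions. Is a dynamic gain ever indispensable, and must it cost exponential convergence? We answer both for spacecraft with unknown flexible parts. The schedule is modeled by gains that multiply the commanded torque.

**Definition 1 (Persistent Excitation).** A measurable function $g:[0,\infty)\to[0,1]$ is *$(T,\mu)$-persistently exciting* (PE), where $0<\mu\le T$, if $\int_t^{t+T}g\ge\mu$ for every $t\ge0$.

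For linear systems with an unknown PE gain, Chaillet et al. [4] treated neutrally stable plants and the double integrator. Chitour and Sigalotti [5] covered all controllable single-input plants with spectrum in the closed left half-plane. Their feedback uses the full state, the plant model and $(T,\mu)$. Intermittent damping of elastic structures is studied in [6][7]. Damping alone, however, cannot return a free body to a prescribed attitude.

With uninterrupted torque no structural model is needed. Collocated PD feedback is passive, so it stabilizes the spacecraft whatever the number and frequencies of its modes [8][9]. This immunity to spillover is a basic tool of flexible spacecraft control. Converse theorems show that passivity, or a related property, is necessary for such robustness when the controller is time invariant [10][11], or when the environment may be nonlinear or time varying [12]. They do not decide the present case, in which a periodic controller faces a time-invariant structure. That is a structured robustness problem with one uncertainty block for each harmonic, as in sampled-data control [13].

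Three results are proved.

1. Under a periodic schedule with an off phase, no finite-order linear periodic controller stabilizes all flexible spacecraft. This remains so if the hub inertia is known and the appendage inertia is arbitrarily small (Theorem 1).
2. For the gated PD law, a lower bound on the modal frequencies does not help (Theorem 2).
3. A saturated PD law with a dynamic scaling factor stabilizes all of them, under all PE schedules, with exponential convergence (Theorem 3).

The scaling factor and its learning rate are suggested by [3], but the update law is different and lowers the gain. It draws on adaptive low-gain control [14] and on the scale-invariant monitoring of Fu and Barmish [15]. The quaternion hysteresis is that of Mayhew et al. [16], and the harmonic representation of periodic systems follows Wereley and Hall [17].

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an operator norm, and $\Pi$ is the open right half of the complex plane. The next section gives the model. The limits of linear design are established after it, and the controller follows. An example and conclusions close the paper.

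## Kinematics and Dynamics

The hub attitude is a unit quaternion $(\beta_0,\beta_v)$, and the body rate is $\omega\in\mathbb R^3$:

$$
\dot\beta_0=-\tfrac12\beta_v^T\omega,\qquad \dot\beta_v=\tfrac12(\beta_0\omega+\beta_v\times\omega). \tag{1}
$$

We use the standard model of a hub with $n_f$ flexible modes [18]:

$$
\begin{aligned}
(J+\delta^T\delta)\dot\omega+\delta^T\ddot\eta&=-\omega\times\big[(J+\delta^T\delta)\omega+\delta^T\dot\eta\big]+\tau,\\
\ddot\eta+C\dot\eta+K\eta&=-\delta\dot\omega .
\end{aligned} \tag{2}
$$

The hub inertia $J>0$, the stiffness $K>0$ and the damping $C\ge0$ are symmetric. The coupling matrix is $\delta\in\mathbb R^{n_f\times3}$, and $\delta^T\delta$ is the inertia of the appendage. The rigid spacecraft is the case $n_f=0$. The delivered torque is

$$
\tau=G(t)u,\qquad G=\operatorname{diag}(g_1,g_2,g_3),
$$

where $u$ is the command.

Introduce the stacked vector and matrices

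$$
z=\begin{bmatrix}J^{1/2}\omega\\ \dot\eta+\delta\omega\\ K^{1/2}\eta\end{bmatrix},\qquad
B=\begin{bmatrix}J^{-1/2}\\0\\0\end{bmatrix},\qquad
H=\begin{bmatrix}J^{1/2}\\ \delta\\0\end{bmatrix}.
$$

Then $|z|^2/2$ is the energy and $H^Tz$ is the angular momentum. For a constant matrix $A$, Eq. (2) becomes

$$
\dot z=Az+B(\tau-\omega\times H^Tz),\qquad \omega=B^Tz, \tag{3}
$$

with

$$
z^TAz=-\dot\eta^TC\dot\eta\le0,\qquad AH=0,\qquad B^TH=I. \tag{4}
$$

A spacecraft is called *observable* if $(A,B^T)$ is an observable pair. Equivalently, no nonzero solution of $\ddot\eta+C\dot\eta+K\eta=0$ has $\delta^T\eta\equiv0$. The goal is one controller, fed by the hub attitude and rate, that stabilizes $x=(\beta_v,z)=0$ for every observable spacecraft.

## Motivation and the Limits of Linear Design

To linearize, put $\theta=2\beta_v$, so that $\dot\theta=\omega$, and drop the cross product in Eq. (2). Consider the controllers

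$$
\dot x_c=A_c(t)x_c+B_c(t)\begin{bmatrix}\theta\\ \omega\end{bmatrix},\qquad
\tau=C_c(t)x_c+D_c(t)\begin{bmatrix}\theta\\ \omega\end{bmatrix} \tag{5}
$$

of any finite order, with real, bounded, measurable, $T$-periodic coefficients. The schedule is absorbed into $C_c$ and $D_c$. The design may use $J$ and the entire schedule, and measurements continue while the thrusters are off.

We say that an appendage *destabilizes* the controller if $C>0$, the spacecraft is observable, and the linear closed loop has a Floquet multiplier of modulus greater than one.

**Theorem 1.** *Suppose that the rigid closed loop with the controller (5) is exponentially stable. Suppose also that, on a set $\mathcal O\subset[0,T)$ of positive measure, $C_c$ and $D_c$ vanish, or merely have their ranges in a fixed plane. Then for every $\varepsilon>0$ some appendage with $\|\delta^T\delta\|<\varepsilon$ destabilizes the controller.*

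**Theorem 2.** *Let $\tau=-g(t)(k_p\theta+k_d\omega)$, with scalars $k_p,k_d>0$ and a periodic PE gain $g$ that vanishes on a set of positive measure. Suppose that the rigid closed loop is exponentially stable. Then for all $\varepsilon,\Omega_*>0$ some appendage with $\|\delta^T\delta\|<\varepsilon$ and $K>\Omega_*^2I$ destabilizes the controller.*

The instability survives small changes in the appendage parameters. By the principle of linearized instability, it also holds for every smooth nonlinear periodic controller that has such a linearization.

### Harmonic Balance

Choose $b\in\mathbb R^3$ with $b^TJ^{-1}b=1$ and with $b^TJ^{-1}\tau=0$ on $\mathcal O$. Apply an additional torque $b\,d(t)$ to the rigid closed loop. In the variables

$$
y=b^T\omega,\qquad \xi=(\theta,\ \omega-J^{-1}by,\ x_c),
$$

where the middle component of $\xi$ lies in $b^\perp$, the loop reads

$$
\dot y=-k(t)y-\ell(t)^T\xi+d,\qquad \dot\xi=P(t)\xi+q(t)y. \tag{6}
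$$

The coefficients are real, bounded and periodic, and $k$ and $\ell$ vanish on $\mathcal O$.

Take an undamped appendage with $K=\operatorname{diag}(\Omega_j^2)$, for which $\delta$ has the rows $\sqrt{I_j}\,b^T$. It closes the loop (6) through

$$
d=-Z(s)y,\qquad Z(s)=\sum_j\frac{I_j\Omega_j^2\,s}{s^2+\Omega_j^2}. \tag{7}
$$

Let $\nu=2\pi/T$. We work in the space of square-integrable $T$-periodic functions, normalized so that the functions $e_n=e^{in\nu t}$ are orthonormal. Fourier coefficients are written $y_n$, and operator entries are $X_{mn}=\langle Xe_n,e_m\rangle$. Put $D_s=s+d/dt$.

A *load* is a sequence $(\Lambda_n)_{n\in\mathbb Z}$ with $\operatorname{Re}\Lambda_n\ge0$ and $|\Lambda_n|\to\infty$. It is *dissipative* if every $\Lambda_n$ lies in $\Pi$. For $\operatorname{Re}s\ge0$, consider the equations

$$
\Lambda_ny_n+(ky+\ell^T\xi)_n=d_n\quad(n\in\mathbb Z),\qquad D_s\xi=P\xi+qy \tag{8}
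$$

for periodic $y$ and $\xi$.

We identify a load with the sequence $a_n=1/(1+\Lambda_n)$, which tends to zero and acts as a Fourier multiplier. Dissipative loads are those with $|a_n-\frac12|<\frac12$ for all $n$. Equation (8) says that $(I-\mathcal K(a,s))(y,\xi)=(ad,0)$, where

$$
\mathcal K(a,s)(y,\xi)=\Big(a\big[(1-k)y-\ell^T\xi\big],\ (1+D_s)^{-1}\big[(I+P)\xi+qy\big]\Big).
$$

This operator is compact. It is holomorphic in $s$, and it is affine and continuous in $a$ for the supremum norm.

Call the load *regular at $s$* if $I-\mathcal K(a,s)$ is invertible. Otherwise the load is *singular*, and Eq. (8) has a nonzero solution with $d=0$. The *rigid load* $\Lambda_n=s+in\nu$ describes the solutions of Eq. (6) that are $e^{st}$ times a periodic function. It is regular because the rigid loop is stable.

Two facts will be used repeatedly.

**(A)** If the response of a regular load to $d=e_n$ has $\operatorname{Re}y_n<0$, then adding $-1/y_n\in\Pi$ to $\Lambda_n$ gives a singular load. This is immediate from Eq. (8).

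**(B)** Let $\mathcal K_j$ be holomorphic families of compact operators on a connected open subset of $\mathbb C$, converging to $\mathcal K$ in norm, locally uniformly. If each $I-\mathcal K_j$ is invertible everywhere and $I-\mathcal K$ is invertible somewhere, then $I-\mathcal K$ is invertible everywhere.

Fact (B) is the operator form of Hurwitz's theorem. By the analytic Fredholm theorem, any point is the center of a small circle on which $I-\mathcal K$ is invertible. The inverses of $I-\mathcal K_j$ are uniformly bounded on that circle. The maximum principle bounds them at the center, so the limit is invertible there.

The following lemma realizes a singular load by an arbitrarily light appendage.

**Lemma 1.** *Let $w$ be real with $2w\notin\nu\mathbb Z$, and put $w_n=w+n\nu$. Suppose that a load singular at $iw$ is obtained from the rigid load $(iw_n)$ by replacing the entries in a finite set $S$ with numbers in $\Pi$. Then there are destabilizing appendages with $|S|$ modes, arbitrarily small inertia, and frequencies arbitrarily close to $|w_n|$, $n\in S$.*

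*Proof.* Write the replaced entries as $iw_n+p_n/(1-i\Delta_n)$, with $p_n>0$ and $\Delta_n$ real. Put $p_n=\Delta_n=0$ outside $S$. For small $\epsilon>0$ and $j\in S$, take

$$
\Omega_j=|w_j+\epsilon\Delta_j|,\qquad I_j=2\epsilon p_j/\Omega_j^2 .
$$

Equation (7) becomes

$$
Z(s)=\sum_{j\in S}\left[\frac{\epsilon p_j}{s-i(w_j+\epsilon\Delta_j)}+\frac{\epsilon p_j}{s+i(w_j+\epsilon\Delta_j)}\right].
$$

Set $s=iw+\epsilon\sigma$ with $\sigma\in\Pi$. We have $|w_n-w_j|\ge\nu$ for $n\ne j$, and $|w_n+w_j|\ge\operatorname{dist}(2w,\nu\mathbb Z)>0$ for all $n,j$. The load of the flexible spacecraft therefore satisfies

$$
s+in\nu+Z(s+in\nu)=iw_n+\frac{p_n}{\sigma-i\Delta_n}+O(\epsilon),
$$

uniformly in $n$ and locally uniformly in $\sigma$.

The limiting load is singular for $\sigma=1$ and regular for large $\sigma$. By (B), for each sufficiently small $\epsilon$, the load of the spacecraft is singular for some $\sigma\in\Pi$. Since $\operatorname{Re}s>0$, no $s+in\nu$ is a pole of $Z$. The null solution of Eq. (8) thus determines modal coordinates and gives a closed-loop solution with multiplier $e^{sT}$, where $|e^{sT}|>1$.

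The frequencies $\Omega_j$ are distinct and the rows of $\delta$ are nonzero, so the spacecraft is observable. Observability and the unstable multiplier both persist for small $C>0$. Finally, $I_j\to0$ as $\epsilon\to0$. ∎

### Proof of Theorem 1

We show that robustness forces the mean static compliance of the loop to be the same for all loads. This bounds the compliance of arbitrarily light hubs, which is incompatible with their free motion during the off phase.

Suppose that the conclusion fails for some $\varepsilon$. Lemma 1 then gives the following property.

**(P)** For real $w$ with $2w\notin\nu\mathbb Z$, replacing finitely many entries of the rigid load with numbers in $\Pi$ always gives a load that is regular at $iw$.

**Step 1: every dissipative load is regular on the imaginary axis.** Fix a dissipative load $a$ and a real $w$. Let $a^0$ be the rigid load at $iw$. Both sequences tend to zero, and the entries of $a^0$ lie on the circle $|a_n-\frac12|=\frac12$. Hence there are dissipative loads $a'$, arbitrarily close to $a^0$, that differ from $a$ in only finitely many entries. Choose one that is close enough to be regular at $iw$.

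The load $a^\sigma=a'+\sigma(a-a')$ is dissipative for $\sigma$ in an open convex set $\mathcal U\subset\mathbb C$ containing $[0,1]$. Take real numbers $w^{(j)}\to w$ with $2w^{(j)}\notin\nu\mathbb Z$. Replace the entries of $a^\sigma$ with $|n|>j$ by those of the rigid load at $iw^{(j)}$. By (P), the resulting load is regular at $iw^{(j)}$ for all $\sigma\in\mathcal U$.

The corresponding operators converge in norm to $\mathcal K(a^\sigma,iw)$, uniformly in $\sigma$. By (B), $a=a^1$ is regular at $iw$.

For a regular load, let $F(a,s)$ and $\Gamma(a,s)$ be the means of $y$ and $b^T\theta$ in the response to $d=e_0$. Since $D_s(b^T\theta)=y$, we have $F=s\Gamma$. By (A),

$$
\operatorname{Re}F(a,iw)\ge0\qquad\text{for all dissipative }a\text{ and all real }w. \tag{9}
$$

**Step 2: the static compliance does not depend on the load.** Let $w\to0$ from both sides in Eq. (9). Since $F(a,iw)=iw\,\Gamma(a,iw)$, the number $\Gamma(a,0)$ is real for every dissipative $a$.

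Apply the construction of Step 1 with $w=0$. The function $\sigma\mapsto\Gamma(a^\sigma,0)$ is holomorphic and real on $\mathcal U$, so it is constant. Thus $\Gamma(a,0)=\Gamma(a',0)$. Letting $a'$ tend to the rigid load $a^0$ at $s=0$ gives

$$
\Gamma(a,0)=\Gamma_0:=\Gamma(a^0,0)\qquad\text{for all dissipative }a. \tag{10}
$$

**Step 3: a uniform bound for light hubs.** For $0<\kappa\le1$ and $\lambda\in\Pi$, replace $\dot y$ in Eq. (6) by $\kappa\dot y+\lambda y$. The resulting complex periodic system has the dissipative load $\lambda+\kappa(s+in\nu)$. By Step 1 it has no multiplier on the unit circle. It is exponentially stable near $(\kappa,\lambda)=(1,0)$, and the parameter set is connected. It is therefore exponentially stable for all these parameters.

Let $f(s)$ be the value of $F$ for this system. It is the Laplace transform of the impulse response from $d$ to $y$, averaged over the time of the impulse. Thus $f$ is bounded and holomorphic on a neighborhood of $\overline\Pi$, it is not identically zero, and it is holomorphic in $\lambda$. By Eq. (10), $f(0)=0$ and $f'(0)=\Gamma_0$.

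Equation (9) and the minimum principle for bounded harmonic functions give $\operatorname{Re}f>0$ on $\Pi$. A boundary zero of such a function is simple, with positive derivative. Hence $\Gamma_0>0$.

By Harnack's inequality in $\Pi$, the function $s\operatorname{Re}(1/f(s))$ is nondecreasing for real $s>0$. Its limit at zero is $1/\Gamma_0$. Consequently

$$
|f(s)/s|\le\Gamma_0\qquad\text{for all }s>0,\quad 0<\kappa\le1,\quad \lambda\in\Pi. \tag{11}
$$

**Step 4: the off phase violates the bound.** For real $s>2\|P\|_\infty$, put

$$
V_s=s\,\ell^T(D_s-P)^{-1}q .
$$

We have $\|D_s^{-1}\|=1/s$, and $sD_s^{-1}\to I$ strongly as $s\to\infty$. Hence $\|V_s\|\le M:=2\|\ell\|_\infty\|q\|_\infty$, and $V_s$ converges strongly to multiplication by the real function $v=\ell^Tq$.

Take $\lambda=\sigma/s$ and eliminate $\xi$. This gives

$$
f(s)/s=\big[(\kappa sD_s+\sigma+sk+V_s)^{-1}\big]_{00}.
$$

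First let $\kappa\to0$ with $s$ fixed. The operator $(\kappa sD_s+\sigma)^{-1}$ has norm at most $1/\operatorname{Re}\sigma$ and tends strongly to $1/\sigma$. For $\operatorname{Re}\sigma>s\|k\|_\infty+M$, the Neumann series shows that $f(s)/s$ tends to

$$
\phi_s(\sigma)=\big[(\sigma+sk+V_s)^{-1}\big]_{00}. \tag{12}
$$

By Eq. (11) and Vitali's theorem, $\phi_s$ extends holomorphically to $\Pi$ with $|\phi_s|\le\Gamma_0$.

Since $k$ is real, $\|(\sigma+sk)^{-1}\|\le1/\operatorname{Im}\sigma$ when $\operatorname{Im}\sigma>0$. By analytic continuation, Eq. (12) therefore holds for all $\sigma\in\Pi$ with $\operatorname{Im}\sigma>M$.

Now let $s\to\infty$ in that region. The operator $(\sigma+sk)^{-1}$ tends strongly to $\sigma^{-1}\mathbf 1_E$, where $E=\{t\in[0,T):k(t)=0\}$. Another Neumann series gives

$$
\phi_s(\sigma)\longrightarrow\phi(\sigma)=\frac1T\int_E\frac{dt}{\sigma+v(t)} .
$$

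This integral is holomorphic in the open first quadrant. By Vitali's theorem, $|\phi|\le\Gamma_0$ throughout that quadrant. However, $v$ is real and vanishes on $\mathcal O\subset E$, so

$$
-\operatorname{Im}\phi(\sigma)\ge\frac{|\mathcal O|}{T}\,\frac{\operatorname{Im}\sigma}{|\sigma|^2}.
$$

The right side is unbounded as $\sigma\to0$ along the diagonal. This contradiction proves Theorem 1. ∎

### Proof of Theorem 2

Only high harmonics may now be loaded. We derive an identity at high frequencies and carry it to low frequencies by analytic continuation.

Take $b$ along a principal axis with moment of inertia $J_1$. The other axes decouple, and Eq. (6) reduces to

$$
\dot y=-k(y+\rho\xi)+d,\qquad \dot\xi=y,\qquad k=k_dg/J_1,\qquad \rho=k_p/k_d .
$$

**Step 1: a limiting operator.** For $\lambda\in\Pi$ and $\operatorname{Re}s\ge0$, let $Y_\lambda(s)$ be the map $d\mapsto y$ defined by

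$$
\lambda y+k(y+\rho\xi)=d,\qquad D_s\xi=y .
$$

With $\chi_\lambda=k/(\lambda+k)$, direct solution gives

$$
\lambda Y_\lambda=\big[I-\rho\chi_\lambda(D_s+\rho\chi_\lambda)^{-1}\big](1-\chi_\lambda).
$$

The inverse exists because $\operatorname{Re}\chi_\lambda$ has positive mean. As $\lambda\to0$ in $\Pi$, the function $\chi_\lambda$ tends boundedly to $\chi=\mathbf 1_{\{g>0\}}$. Hence $\lambda Y_\lambda$ tends strongly to

$$
Q(s)=\big[I-\rho\chi(D_s+\rho\chi)^{-1}\big](1-\chi)=D_s(D_s+\rho\chi)^{-1}(1-\chi). \tag{13}
$$

The operator $Q$ is holomorphic near $\overline\Pi$ and differs from $1-\chi$ by a compact operator. Its entries satisfy $Q_{mn}(s+ij\nu)=Q_{m+j,n+j}(s)$.

Let $L=\{m:|m|\le N_0\}$, where $N_0\nu>\Omega_*$. By compactness,

$$
Q_{LL}(iw+ij\nu)\longrightarrow(1-\chi)_{LL}\qquad\text{as }|j|\to\infty. \tag{14}
$$

The limit is positive definite, because a nonzero trigonometric polynomial cannot vanish on a set of positive measure. In particular, the real-analytic function $w\mapsto\det Q_{LL}(iw)$ has isolated zeros.

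**Step 2: a Schur complement is real.** Suppose that the conclusion of the theorem fails. Fix $n\notin L$ and $w\in(0,\nu/2)$ with $\det Q_{LL}(iw)\ne0$.

For $N\ge|n|$ and $\lambda\in\Pi$, consider the load that equals $\lambda$ for $N_0<|m|\le N$ and $iw_m$ elsewhere. All modified entries have $|w_m|>\Omega_*$, so the load is regular at $iw$ by Lemma 1. Let $F_N(\lambda)$ be the coefficient $y_n$ of its response to $d=e_n$. This is holomorphic in $\lambda$, and (A) with Lemma 1 gives $\operatorname{Re}F_N\ge0$.

At $s=iw$, Eq. (8) reads $(\Lambda+X)y=d$ with the bounded operator $X=k(1+\rho D_s^{-1})$. If the entries in $L$ were also equal to $\lambda$, the solution operator would converge strongly to $Y_\lambda$ as $N\to\infty$, by the Neumann series, for $|\lambda|>2\|X\|$. The actual entries differ from these by $Z_L=\operatorname{diag}(iw_m-\lambda)_{m\in L}$. The matrix inversion lemma therefore gives, with $Y=Y_\lambda(iw)$,

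$$
F_N(\lambda)\longrightarrow F_\infty(\lambda)=Y_{nn}-Y_{nL}(Z_L^{-1}+Y_{LL})^{-1}Y_{Ln}
$$

for those $\lambda$, wherever the displayed inverse exists.

Since $\lambda(Z_L^{-1}+Y_{LL})\to Q_{LL}$ as $\lambda\to0$, that inverse exists outside a discrete set, and $F_\infty$ is meromorphic on $\Pi$. Vitali's theorem, applied to $1/(1+F_N)$, shows that $\operatorname{Re}F_\infty\ge0$ on $\Pi$. As $\lambda\to0$,

$$
\lambda F_\infty(\lambda)\longrightarrow\Sigma_n(w):=\big(Q_{nn}-Q_{nL}Q_{LL}^{-1}Q_{Ln}\big)(iw).
$$

Approaching zero along rays gives $\operatorname{Re}(e^{-i\psi}\Sigma_n(w))\ge0$ for all $|\psi|<\pi/2$. Thus $\Sigma_n(w)$ is real.

**Step 3: continuation to low frequency.** The function $|\det Q_{LL}(iw)|^2\operatorname{Im}\Sigma_n(w)$ extends real-analytically to all of $\mathbb R$, and it vanishes on an interval. Hence $\Sigma_n(w)$ is real at every real $w$ where it is defined.

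Fix a real $w'$ and let $n\to\infty$ in $\Sigma_n(w'-n\nu)$. The entries $Q_{0m}(iw')$ and $Q_{m0}(iw')$ tend to zero as $|m|\to\infty$. The shift relation and Eq. (14) therefore give

$$
\Sigma_n(w'-n\nu)\longrightarrow Q_{00}(iw').
$$

So $Q_{00}$ is real on the whole imaginary axis.

On the other hand, Eq. (13) gives $Q_{00}(s)=c_0s+O(s^2)$, where $c_0$ is the mean of the periodic solution of $\dot\xi+\rho\chi\xi=1-\chi$. That solution is positive, so $c_0>0$. Then $Q_{00}(iw')$ is not real for small $w'\ne0$, which is a contradiction. ∎

## Controller Design

Fix arbitrary positive constants $\bar u,k_d,k_0,\gamma,t_0$. Let $\operatorname{sat}$ clip each component to $[-\bar u,\bar u]$. The command is

$$
u=-\operatorname{sat}\big(k_d(\omega+\hat k\,h\,\beta_v)\big). \tag{15}
$$

The variable $h\in\{-1,1\}$ starts with $h\beta_0\ge0$ and changes sign whenever $h\beta_0$ reaches $-\frac12$. The scaling factor $\hat k$ is generated by

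$$
\Theta(t)=\frac16\int_0^t\hat k,\qquad m(t)=\max_{0\le t'\le t}e^{\Theta(t')}\big|(\beta_v,\omega)(t')\big|, \tag{16}
$$

$$
\hat k(t)=k_0\quad(t\le t_0),\qquad \hat k(t)=k_0\left(\frac{m_0}{m(t)}\right)^{\gamma}\quad(t\ge t_0),\qquad m_0=m(t_0). \tag{17}
$$

If $m_0=0$, keep $\hat k=k_0$.

The measured error stays below the envelope $me^{-\Theta}$. After $t_0$, the gain is lowered whenever the error pushes $m$ upward, by an amount set by the learning rate $\gamma$. The update depends on a ratio of signals, so it remains active for arbitrarily small errors. This is how the law escapes Theorem 1. With $\hat k$ frozen and a common periodic gain on all axes, its linearization is the law of Theorem 2.

**Theorem 3.** *Consider any observable spacecraft (1)–(2) under the control (15)–(17). For all $0<\mu\le T$ and $R>0$ there are $M,\alpha>0$ with the following property. For all $(T,\mu)$-PE gains $g_1,g_2,g_3$, every initial attitude and every $|z(0)|\le R$, the solution exists for all time and satisfies*

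$$
|x(t)|\le M\,|x(0)|\,e^{-\alpha t},\qquad |u_i(t)|\le\bar u,\qquad 6\alpha\le\hat k(t)\le k_0 .
$$

*The variable $h$ changes sign finitely often. The constants $M$ and $\alpha$ depend on the spacecraft, on $(T,\mu,R)$ and on the design constants. The controller uses neither the spacecraft parameters, nor the gains $g_i$, nor $(T,\mu,R)$.*

*Proof.* If $m_0=0$, observability gives $x(0)=0$, and the spacecraft stays at rest. Assume that $m_0>0$.

Between sign changes of $h$, the closed loop has a causal right-hand side that is locally Lipschitz in the uniform norm. Picard iteration gives a unique local solution. The factor $\hat k$ is positive, nonincreasing and locally Lipschitz. Below, $c$ denotes constants with the dependence stated in the theorem. Put $r=-\hat kh\beta_v$.

**Step 1: the controller injects finite energy.** The product $\omega_i\operatorname{sat}(k_d(\omega_i-r_i))$ can be negative only when $\omega_i$ lies between $0$ and $r_i$. In that case it is at least $-k_dr_i^2/4$. By Eqs. (3) and (4),

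$$
\frac{d}{dt}|z|^2\le2\omega^T\tau\le\frac{k_d}{2}\,\hat k^2|\beta_v|^2. \tag{18}
$$

This bounds $z$ on $[0,t_0]$. On that interval we then have $|\dot x|\le c|x|$, so

$$
|x(t)|\le c|x(0)|\quad(t\le t_0),\qquad m_0\le c|x(0)|\le c. \tag{19}
$$

Let $\gamma'=\min\{\gamma,2\}$. For $t\ge t_0$,

$$
|\beta_v|^2\le|\beta_v|^{\gamma'}\le m^{\gamma'}e^{-\gamma'\Theta},\qquad \hat k\le k_0(m_0/m)^{\gamma'} .
$$

Since $\hat k=6\dot\Theta$, it follows that

$$
\int_{t_0}^{t}\hat k^2|\beta_v|^2\le6k_0m_0^{\gamma'}\int_{t_0}^{t}\dot\Theta\,e^{-\gamma'\Theta}\le\frac{6k_0m_0^{\gamma'}}{\gamma'} .
$$

By Eq. (18), $|z(t)|\le R_1$ for a constant $R_1$. The rate $\omega$ is therefore bounded, and successive sign changes of $h$ are separated by a fixed time. The solution is global. Put $R_2=R_1+k_0\|H\|$.

**Step 2: rate damping alone decays uniformly.** Consider

$$
\dot\zeta=\mathcal F(t,\zeta):=A\zeta-BG(t)\operatorname{sat}(k_dB^T\zeta)-B(B^T\zeta\times H^T\zeta) \tag{20}
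$$

on the ball $|\zeta|\le R_2$. On this ball, for some $c_1>0$,

$$
\frac d{dt}|\zeta|^2\le-c_1\sum_ig_i\,(B^T\zeta)_i^2. \tag{21}
$$

We claim that $|\zeta|$ contracts by a fixed factor over every interval of length $T$, uniformly over the PE gains. The compactness argument is of the kind used in [4][5].

If the claim fails, there are gains $g_i^j$ and solutions $\zeta^j$ on $[0,T]$ such that $\epsilon_j=|\zeta^j(0)|\in(0,R_2]$ and $|\zeta^j(T)|/\epsilon_j\to1$. Put $\bar\zeta^j=\zeta^j/\epsilon_j$. By Eq. (21),

$$
\int_0^Tg_i^j\,(B^T\bar\zeta^j)_i^2\longrightarrow0\qquad(i=1,2,3).
$$

In particular, the control term divided by $\epsilon_j$ tends to zero in $L^2$.

Pass to a subsequence along which $\epsilon_j\to\epsilon\ge0$, $\bar\zeta^j\to\bar\zeta$ uniformly, and $g_i^j\to\bar g_i$ in the weak-$*$ sense. Then

$$
\dot{\bar\zeta}=A\bar\zeta-\epsilon B(B^T\bar\zeta\times H^T\bar\zeta),\qquad |\bar\zeta(0)|=1,
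$$

$$
\int_0^T\bar g_i\ge\mu,\qquad \int_0^T\bar g_i\,(B^T\bar\zeta)_i^2=0 .
$$

The limiting equation is autonomous and polynomial, so $\bar\zeta$ is analytic in time. Each component of $B^T\bar\zeta$ vanishes on a set of positive measure, and hence identically. Thus $\dot{\bar\zeta}=A\bar\zeta$ and $B^T\bar\zeta\equiv0$. This contradicts observability and proves the claim.

The flow $\Phi$ of Eq. (20) therefore satisfies $|\Phi(t+t';t,\zeta)|\le ce^{-2\alpha_0t'}|\zeta|$ for some $\alpha_0>0$. Define

$$
W(t,\zeta)=\sup_{t'\ge0}e^{\alpha_0t'}|\Phi(t+t';t,\zeta)| .
$$

The supremum may be restricted to a fixed bounded interval. Hence $W$ is uniformly Lipschitz, and $|\zeta|\le W\le c|\zeta|$. Along Eq. (20), $e^{\alpha_0t}W$ is nonincreasing. Along any solution of $\dot\zeta=\mathcal F(t,\zeta)+\Delta(t)$ in the ball, it follows that

$$
\dot W\le-\alpha_0W+c|\Delta|\qquad\text{almost everywhere.} \tag{22}
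$$

**Step 3: a small scaling factor gives decay.** Define the augmented state $\zeta=z-Hr$, which satisfies $|\zeta|\le R_2$. By Eq. (4), $A\zeta=Az$ and $B^T\zeta=\omega-r$. Between sign changes we thus have $\dot\zeta=\mathcal F(t,\zeta)+\Delta$, where

$$
\Delta=-H\dot r-B\big(\omega\times H^Tz-B^T\zeta\times H^T\zeta\big).
$$

Since $|\dot\beta_v|\le|\omega|/2$,

$$
|\Delta|\le c\big(\hat k|\zeta|+\hat k^2|\beta_v|+|\dot{\hat k}|\,|\beta_v|\big). \tag{23}
$$

Let $\vartheta=\arccos(h\beta_0)\in[0,2\pi/3]$. On this interval, $\frac25\vartheta\le\sin\vartheta=|\beta_v|\le\vartheta$. Equation (1) with $\omega=r+B^T\zeta$ gives

$$
\dot\vartheta\le-\tfrac15\hat k\vartheta+\tfrac12\|B\|\,|\zeta|\qquad\text{almost everywhere.} \tag{24}
$$

Take the storage function

$$
V=\vartheta+\frac{\|B\|}{\alpha_0}\,W(t,\zeta),
$$

which is bounded above and below by positive constant multiples of $|x|$. Equations (22)–(24) give

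$$
\dot V\le-\tfrac15\hat k\vartheta-\tfrac12\|B\|W+c\big(\hat kW+\hat k^2\vartheta+|\dot{\hat k}|\vartheta\big).
$$

There is therefore a constant $k_*\in(0,k_0)$ such that

$$
\dot V\le\big(-\tfrac16\hat k+c|\dot{\hat k}|\big)V\qquad\text{whenever }\hat k\le k_* .
$$

At a sign change, $\vartheta$ falls from $2\pi/3$ to $\pi/3$, while $\zeta$ moves by at most $2\|H\|\hat k$. After reducing $k_*$ if necessary, $V$ decreases at these instants whenever $\hat k\le k_*$.

The total variation of $\hat k$ is at most $k_0$. Hence, if $\hat k(t_1)\le k_*$,

$$
e^{\Theta(t)}|x(t)|\le c\,e^{\Theta(t_1)}|x(t_1)|\qquad(t\ge t_1). \tag{25}
$$

**Step 4: the scaling factor stays away from zero.** By Step 1, the input $\tau-\omega\times H^Tz$ in Eq. (3) has norm at most $c|(\beta_v,\omega)|$. Apply observability of $(A,B^T)$ on the interval $[t-t_0,t]$. Since $\dot\Theta\le k_0/6$, we obtain

$$
|x(t)|\le c\max_{[t-t_0,t]}|(\beta_v,\omega)|\le c\,m(t)\,e^{-\Theta(t)}\qquad(t\ge t_0). \tag{26}
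$$

If $\hat k$ never reaches $k_*$, then $m\le m_0(k_0/k_*)^{1/\gamma}$ for all time. Otherwise let $t_1>t_0$ be the first time at which it does, so that $m(t_1)=m_0(k_0/k_*)^{1/\gamma}$. Equations (25) and (26) then give

$$
e^{\Theta(t)}|x(t)|\le c\,m(t_1)\qquad(t\ge t_1).
$$

In both cases $m(t)\le c\,m_0$ for all $t$.

By Eq. (17), $\hat k$ is bounded below by a positive constant, which we call $6\alpha$. Then $\Theta(t)\ge\alpha t$, and Eqs. (19) and (26) give the stated exponential estimate. Finally, a sign change of $h$ requires $|\beta_v|=\sqrt3/2$, so only finitely many occur. ∎

## Analytical Example

Consider the control law of [3], with a periodic $C^1$ gain $g\not\equiv0$ that vanishes on an interval, and with its scaling factor held at a constant $\hat k>0$. Put $p=\hat kg^2$. The linearized torque is

$$
\tau=-J\big[(\dot p+p^2)\theta+2p\,\omega\big].
$$

The rigid closed loop is then $(d/dt+p)^2\theta=0$. It is exponentially stable for every $\hat k>0$, so Theorem 1 applies to every constant value of the factor.

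If the pulse is symmetric, two modes suffice to destabilize it. Choose the time origin so that $p$ is even, and put $\mathcal G=(D_0+p)^{-2}$. The real function $\mathcal Ge_0$ is not constant, because its second derivative equals one during the off phase. Hence $\mathcal G_{n0}\ne0$ for some $n\ne0$. Time reversal conjugates $\mathcal G$ to its adjoint, which gives $\mathcal G_{0n}=\mathcal G_{n0}$.

Add a small number $Z_n\in\Pi$ to entry $n$ of the rigid load. The static compliance becomes

$$
\Gamma=\mathcal G_{00}-\frac{in\nu Z_n\,\mathcal G_{n0}^2}{1+in\nu Z_n\,\mathcal G_{nn}},
$$

and $Z_n$ can be chosen so that $\Gamma$ is not real. At $s=iw$ we then have $F=iw\Gamma+o(w)$. This has negative real part for small $w$ of one sign.

By (A), modifying entry $0$ as well gives a singular load. Lemma 1 now provides arbitrarily light destabilizing appendages with two modes. One is a slow mode near $|w|$, and the other lies near the sideband $|w+n\nu|$ of the thruster cycle.

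## Conclusions

A periodic off phase prevents every finite-order linear periodic controller from matching the structural robustness of continuous collocated PD control. Arbitrarily light damped appendages cause instability. For the gated PD law they can also be arbitrarily stiff.

A dynamic scaling factor removes the obstruction. One bounded-torque law stabilizes every observable finite-mode spacecraft under every PE schedule of Definition 1. It also retains exponential convergence, with constants that depend on the spacecraft, the excitation parameters and the initial energy bound.

The destabilizing appendages may need very small damping, and Theorem 1 does not prescribe their frequencies. It remains open whether Theorem 2 extends to all controllers (5), and whether Theorem 1 extends to aperiodic controllers. Theorem 3 does not cover infinitely many modes, measurement noise or persistent disturbances.
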